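# Relative-Error Estimation of Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein barycenter is a standard notion of average for probability measures and point clouds. Given $n$ independent measures from an unknown population, we ask how close one can get to the optimal barycenter cost, in ratio. Returning a single sample gives ratio at most $2$, and on the line the empirical barycenter gives $1+1/n$.

We show that in every dimension $d\ge3$, and for every $n$, the best worst-case ratio is exactly $2$. The worst-case ratio of the empirical barycenter is exactly $3-1/n$, so it gets worse with more data.

We then determine what it takes to beat $2$. For populations in the unit ball with standard deviation at least $1/\Delta$, we give an estimator with ratio $1+O(\sqrt{(d+\log\Delta)/n})$, and we prove that this rate is optimal in every fixed dimension $d\ge3$. Known additive bounds give a sample size polynomial in $\Delta$. Whether the lower bounds hold in the plane remains open.

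## 1 Introduction

Wasserstein barycenters [AC11] are used to average objects whose parts come without labels, such as shapes, images and unordered point sets. A barycenter of a population $P$ of measures on $\mathbb R^d$ is a minimizer of
$$\mathrm{COST}_P(\nu)=\mathbb E_{\mu\sim P}\,W^2(\nu,\mu),$$
where $W$ is the $2$-Wasserstein distance. The minimum $\mathrm{OPT}(P)$ is the variance of the population.

In a Hilbert space, the mean of $n$ samples has expected cost exactly $(1+1/n)\,\mathrm{OPT}$. This guarantee needs no assumptions, and its error scales with the variance. Le Gouic, Paris, Rigollet and Stromme [LPRS23] set out to extend such guarantees to the Wasserstein space, and obtained them under strong regularity conditions on the transport maps. Without such conditions, the known bounds depend on the diameter of the domain or on the number of atoms.

**Question 1.1.** *Is there a number of samples, depending only on $d$ and $\varepsilon$, that suffices for finding a measure of expected cost $(1+\varepsilon)\,\mathrm{OPT}(P)$?*

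For $d=1$ the answer is yes, because the Wasserstein space over the line is a convex subset of a Hilbert space. To the best of our knowledge, the question was open for every $d\ge2$.

**Definition 1.2** (informal, see Definition 3.1)**.** The *ratio* of an estimator on $P$ is its expected cost divided by $\mathrm{OPT}(P)$. A population is *$\Delta$-bounded* if its measures live in the unit ball and $\mathrm{OPT}(P)\ge\Delta^{-2}$.

**Remark 1.3.**
1. The estimator sees each sampled measure exactly, has unlimited time, and may output any measure.
2. Only the cost of the output matters. Having many distant near-minimizers is therefore not in itself an obstacle.

### 1.1 Our results for the relative-error problem

Returning the first sample always gives ratio at most $2$. In dimension three this is already the best possible, so the answer to Question 1.1 is negative for every $\varepsilon<1$.

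**Theorem 1.4.** *For all $d\ge3$ and $n\ge1$, the smallest worst-case ratio of an $n$-sample estimator is exactly $2$. Moreover, for every $\eta\in(0,1)$, every estimator has ratio at least $2-\eta$ on some $\Delta$-bounded population with $\log\Delta=O\big(\frac n\eta\log\frac2\eta\big)$.*

The usual estimator is the *empirical barycenter*, which minimizes the average cost on the sample. For $n\ge2$, its worst case is strictly worse than that of a single sample.

**Theorem 1.5.** *For all $d\ge3$ and $n\ge1$, the worst-case ratio of the empirical barycenter is exactly $3-1/n$, however ties are broken.*

The hard populations have a variance that is exponentially small in $n$. Our third result shows that this is necessary, and gives the exact tradeoff.

**Theorem 1.6.** *There are universal constants $c,C,\Delta_0>0$ such that for all $d\ge3$, $n\ge1$ and $\Delta\ge\Delta_0$, the smallest worst-case ratio over $\Delta$-bounded populations lies between*
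$$1+c\min\Big\{1,\sqrt{\tfrac{\log\Delta}{n}}\Big\}\qquad\text{and}\qquad 1+C\min\Big\{1,\sqrt{\tfrac{d+\log\Delta}{n}}\Big\}.$$
*The upper bound holds for all $d\ge1$.*

Thus, for fixed $d\ge3$ and small $\varepsilon$, ratio $1+\varepsilon$ takes $\Theta(\varepsilon^{-2}\log\Delta)$ samples. The constants are independent of $d$ once $\log\Delta\ge d$.

We now sketch the proofs. Our algorithm, $\mathsf{AnchoredBarycenter}$, keeps one sample as an anchor and describes each candidate by how it displaces the anchor's mass. It minimizes the empirical cost plus an entropy in which a displacement of size $r$ has weight $r^2$. The main step shows that the transport cost is Lipschitz in the corresponding weighted Hellinger distance, with a constant that depends on transport costs and not on the diameter.

For the lower bounds, all measures share a background of points lying along a network of wires, and they differ in the position of one extra atom. Squared Wasserstein distance then equals distance in the network. This use of wires is due to Andoni, Naor and Neiman [ANN18]. The additional difficulty here is that an estimator, and also the empirical barycenter, may move the wires themselves. We control all such outputs with explicit dual solutions.

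### 1.2 Applications

**Subsampling point clouds.** Coresets for averaging $K$-point clouds have been constructed with size polynomial in $K$ [DL18, ISZ21]. Our hard populations consist of uniform measures on $K$-point multisets in $\mathbb R^3$, and the lower bounds of Theorems 1.4 and 1.6 also hold with $\log K$ in place of $\log\Delta$. Hence no method that reads only an i.i.d. sample of size independent of $K$ can guarantee a factor below $2$.

**Nearly aligned populations.** Stochastic mirror descent for barycenters [Dvi21], run on a net of the unit ball, has additive error $O(\sqrt{d\log n/n})$. For ratio $1+\varepsilon$, this bound asks for $\tilde O(d\Delta^4/\varepsilon^2)$ samples. Theorem 1.6 reduces this to $O((d+\log\Delta)/\varepsilon^2)$.

### 1.3 Other Related Work

Rates for the distance between the empirical and population barycenters are known under variance inequalities [ALP20], geodesic extendibility [LPRS23], or conditions on the densities and their supports [CDM24]. Lower bounds for this distance near non-uniqueness appear in [HEH24]. These do not rule out a ratio tending to $1$. The error caused by observing each measure only through samples is a separate issue; see [LZC26].

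The factor $2$ for a random input measure is known; see [Lin23]. Using one input as a frame of reference for the others appears there and, for separated unordered tuples, in [CKM+21].

Our regularizer adapts the weighted entropies of [BDHN17, BCL+18], and its analysis follows the stability argument of [SSSS10]. Planting a spurious minimizer for each possible sample, as we do for Theorem 1.5, is an idea from stochastic convex optimization [SSSS10, Fel16].

## 2 Preliminaries

### 2.1 Notation

We write $|x|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. Logarithms are natural unless marked otherwise. A *measure* is a probability measure on $\mathbb R^d$ with finite second moment, and $W^2(\nu,\mu)$ is the minimum of $\mathbb E|X-Y|^2$ over couplings with $X\sim\nu$ and $Y\sim\mu$.

A *population* is a distribution over measures with finite $\mathrm{OPT}$. Barycenters exist [LL17], and optimal couplings can be chosen measurably [Vil09, Chapter 5]. If all measures of a population live in $\mathbb B$, then by projection it has a barycenter in $\mathbb B$.

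To *glue* $\mu_1,\dots,\mu_k$ to $\nu$ means to draw $X\sim\nu$ and then, independently given $X$, to draw each $Y_t$ so that $(X,Y_t)$ is an optimal coupling of $\nu$ and $\mu_t$.

### 2.2 Basic Facts

For weights $w_t\ge0$ summing to $1$, and $\bar y=\sum_t w_ty_t$, we have
$$\sum_tw_t|x-y_t|^2=|x-\bar y|^2+\sum_{s<t}w_sw_t|y_s-y_t|^2.\tag{1}$$
The first fact follows directly from (1).

**Fact 2.1** ([AC11])**.** *If $P$ gives weight $w_t$ to $\mu_t$ for $t\in[k]$, then $\mathrm{OPT}(P)$ is the minimum of $\sum_{s<t}w_sw_t\,\mathbb E|Y_s-Y_t|^2$ over joint couplings of the $\mu_t$. Gluing the $\mu_t$ to any barycenter gives a coupling that attains this minimum and satisfies $X=\sum_tw_tY_t$ almost surely.*

**Fact 2.2.** *Let $\mu,\mu'\sim P$ be independent, and glue them to any measure $\nu$. Then*
$$\mathbb E\,W^2(\mu,\mu')\le\mathbb E|Y-Y'|^2\le2\,\mathrm{COST}_P(\nu).$$

*Proof.* Given $X$, the points $Y$ and $Y'$ are i.i.d., so $\mathbb E\langle Y-X,Y'-X\rangle\ge0$. ∎

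**Fact 2.3** (Kantorovich duality [Vil09, Theorem 5.10])**.** *Let $\mu$ be supported in a compact set $Z$. For continuous $g:Z\to\mathbb R$, put $g^c(x)=\min_{z\in Z}\big(|x-z|^2+g(z)\big)$. Then for every $\nu$,*
$$W^2(\nu,\mu)\ge\int g^c\,d\nu-\int g\,d\mu.$$
*If $\nu$ has compact support, some $g$ attains equality. For this $g$, every optimal coupling is concentrated on pairs $(x,z)$ in which $z$ attains the minimum defining $g^c(x)$.*

We also use that $W^2(\cdot,\mu)$ is convex under mixtures.

**Fact 2.4** (Hardy's inequality)**.** *For $f\ge0$, we have $\int_0^A\big(\frac1t\int_0^tf\big)^2dt\le4\int_0^Af^2$.*

**Fact 2.5.** *For $a\ge0$ and $q>0$, let $\mathrm{kl}(a,q)=a\log(a/q)-a+q\ge0$. Then*
$$\tfrac12\mathrm{kl}(a,q)+\tfrac12\mathrm{kl}(b,q)-\mathrm{kl}\big(\tfrac{a+b}2,q\big)\ge\frac{(a-b)^2}{4(a+b)},$$
*with the convention $0/0=0$.*

*Proof.* With $t=\frac{a-b}{a+b}$, this is the inequality $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$. ∎

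## 3 Relative-Error Estimation

**Definition 3.1** (ratio)**.** An *$n$-sample estimator* is a measurable, possibly randomized, map from $n$ measures to a measure $\hat\nu$. If $\mathrm{OPT}(P)>0$, its *ratio* on $P$ is $\mathbb E\,\mathrm{COST}_P(\hat\nu)/\mathrm{OPT}(P)$, where the inputs are i.i.d. from $P$. Its *worst-case ratio* over a class of populations is the supremum over that class.

Applying Fact 2.2 with a barycenter as $\nu$ gives the upper bound of Theorem 1.4.

**Proposition 3.2.** *The estimator that returns its first input has ratio at most $2$.*

The next proposition is the upper bound of Theorem 1.5. Its proof compares two samples that share a single measure.

**Proposition 3.3.** *In every dimension, an estimator that returns an empirical barycenter has ratio at most $3-1/n$.*

*Proof.* By Proposition 3.2 we may assume that $n\ge2$. Let $\hat\sigma^2$ be the expected optimal cost of the empirical population. Gluing the sample to a barycenter of $P$, Facts 2.1 and 2.2 give
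$$\hat\sigma^2\le\frac1{n^2}\binom n2\cdot2\,\mathrm{OPT}(P)=\Big(1-\frac1n\Big)\mathrm{OPT}(P).$$

Draw a uniform index $J\in[n]$, a measure $\mu_J\sim P$ and a point $Y\sim\mu_J$. Then perform the following twice, independently: draw the other $n-1$ measures, run the estimator, and glue the sample to its output, conditioned on the $J$-th point being $Y$. Call the two results $(X,Y_1,\dots,Y_n)$ and $(X',Y_1',\dots,Y_n')$.

Given $(J,\mu_J,Y)$, the points $X$ and $X'$ are i.i.d. Hence $\mathbb E|X-X'|^2\le2\,\mathbb E|X-Y|^2=2\hat\sigma^2$. By Fact 2.1, $X'$ is the mean of the $Y_j'$, so (1) gives
$$\mathbb E\,\frac1n\sum_j|X-Y_j'|^2=\mathbb E|X-X'|^2+\hat\sigma^2\le3\hat\sigma^2.$$

The term $j=J$ contributes $\hat\sigma^2/n$ to the left side. For $j\ne J$, the pair $(X,Y'_j)$ couples the first output $\hat\nu$ with an independent draw from $P$. Therefore
$$\frac{n-1}n\,\mathbb E\,\mathrm{COST}_P(\hat\nu)\le\Big(3-\frac1n\Big)\hat\sigma^2,$$
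and the proposition follows. ∎

## 4 Our Algorithm

In this section we prove the upper bound of Theorem 1.6. Fix $\Delta\ge2$ and let $\Lambda=d+\log\Delta$. In Section 4.1 we describe the search space and the regularizer. In Section 4.2 we present the algorithm and prove its guarantee.

### 4.1 Plans and Cells

The *scales* are $r_i=2^i/\Delta$ for $0\le i\le I$, where $I=\lceil\log_2(2\Delta)\rceil$.

The *net tree* of depth $L$ has root $0$. The children of a node $x$ at depth $k<L$ form a maximal $2^{-k-1}$-separated subset of $\{x'\in\mathbb B:|x'-x|\le2^{-k}\}$. The tree has three standard properties:

- There are at most $5^{dk}$ nodes at depth $k$.
- The leaves below a node at depth $k$ have diameter at most $2^{2-k}$.
- Every point of $\mathbb B$ is within $2^{-L}$ of a leaf.

Fix a finitely supported measure $\alpha$ on $\mathbb B$, called the *anchor*.

**Definition 4.1** (plan)**.** A *plan* is a distribution $\pi$ over triples $(y,i,v)$, where $y$ has law $\alpha$, $i\in\{0,\dots,I\}$, and $v$ is a leaf. We let $\nu_\pi$ be the law of $y+r_iv$, and we put $\rho(\pi)=\mathbb E_\pi r_i^2$.

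**Definition 4.2** (cells)**.** A *cell* $c$ is a set of triples, together with a weight $w_c$ and a prior $q_c$. For each atom $y$ of $\alpha$ there are two kinds.

- For each scale $i$ and each node $x$ at depth $k\ge0$, a *fine* cell consists of the triples $(y,i,v)$ with $v$ below or equal to $x$. It has $w_c=2^{-k}r_i^2$ and $q_c=\alpha(y)\,4^{-i}5^{-dk}$.
- For each scale $i\ge1$, a *coarse* cell consists of the triples $(y,i',v)$ with $i'<i$. It has $w_c=r_i^2$ and $q_c=\alpha(y)$.

We define
$$\Psi(\pi)=\sum_cw_c\,\mathrm{kl}(\pi(c),q_c),\qquad H^2(\pi,\pi')=\sum_cw_c\frac{(\pi(c)-\pi'(c))^2}{\pi(c)+\pi'(c)}.$$

**Claim 4.3.** *Every plan satisfies $0\le\Psi(\pi)\le O(\Lambda)\,\rho(\pi)$.*

*Proof.* Every cell over $y$ has $\pi(c)\le\alpha(y)$. For a fine cell this gives
$$\mathrm{kl}(\pi(c),q_c)\le\pi(c)\,(i\log4+dk\log5)+q_c.$$
For fixed $i$ and $k$, the masses $\pi(c)$ sum to the probability of scale $i$, and the priors sum to at most $4^{-i}$. So the fine cells contribute at most $O(\Lambda)\rho(\pi)+2(I+1)r_0^2$. This is $O(\Lambda)\rho(\pi)$, because $\rho(\pi)\ge r_0^2$.

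For a coarse cell, $\mathrm{kl}(\pi(c),q_c)\le q_c-\pi(c)$. So the coarse cells contribute at most $\sum_ir_i^2\Pr_\pi[\text{scale}\ge i]\le\frac43\rho(\pi)$. ∎

The following lemma is the main property of these definitions. Its constant does not depend on the dimension, the number of scales or the depth. The proof appears in Appendix A.

**Lemma 4.4.** *There is a universal constant $C_0$ such that for all plans $\pi,\pi'$ and every measure $\mu$ on $\mathbb B$,*
$$\big|W^2(\nu_\pi,\mu)-W^2(\nu_{\pi'},\mu)\big|\le C_0\,H(\pi,\pi')\sqrt{W^2(\nu_\pi,\mu)+W^2(\nu_{\pi'},\mu)+\rho(\pi)+\rho(\pi')}.$$

### 4.2 Algorithm $\mathsf{AnchoredBarycenter}$

> **Algorithm 4.5** ($\mathsf{AnchoredBarycenter}$)
>
> **Input:** Measures $\mu_0,\mu_1,\dots,\mu_n$ on $\mathbb B$, and a parameter $\Delta\ge2$.
>
> **Operation:**
> 1. Let $\varepsilon=2C_0\sqrt{\Lambda/n}$. If $\varepsilon>1/2$, output $\mu_0$ and stop.
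> 2. Obtain the anchor $\alpha$ by rounding $\mu_0$ to a finite $r_0$-net of $\mathbb B$. Let $L=\lceil\log_2(1/\varepsilon)\rceil$.
> 3. Let $\hat\pi$ be the plan that minimizes
> $$\Phi(\pi)=\frac1n\sum_{j=1}^nW^2(\nu_\pi,\mu_j)+\varepsilon\rho(\pi)+\frac\varepsilon\Lambda\Psi(\pi).$$
> 4. Output $\nu_{\hat\pi}$.

The objective is strictly convex, so $\hat\pi$ is unique and is symmetric in $\mu_1,\dots,\mu_n$.

#### 4.2.1 Properties of $\mathsf{AnchoredBarycenter}$

**Theorem 4.6** (utility)**.** *For every population $P$ of measures on $\mathbb B$, the output $\hat\nu$ on i.i.d. inputs satisfies*
$$\mathbb E\,\mathrm{COST}_P(\hat\nu)\le\mathrm{OPT}(P)+O\Big(\min\Big\{1,\sqrt{\Lambda/n}\Big\}\Big)\cdot\big(\mathrm{OPT}(P)+\Delta^{-2}\big).$$

For $\Delta$-bounded populations this is the upper bound of Theorem 1.6. The one extra sample affects only the constant.

*Proof.* If $\varepsilon>1/2$, use Proposition 3.2. Otherwise, condition on $\mu_0$.

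*Stability.* Replace $\mu_1$ by an independent copy $\mu_1'$, and let $\Phi'$ and $\hat\pi'$ be the resulting objective and minimizer. Write $H=H(\hat\pi,\hat\pi')$. Comparing $\hat\pi$ with the midpoint of the two plans, Fact 2.5 gives $\Phi(\hat\pi')-\Phi(\hat\pi)\ge\frac{\varepsilon}{2\Lambda}H^2$. The same bound holds for $\Phi'(\hat\pi)-\Phi'(\hat\pi')$. Adding the two,
$$\frac{\varepsilon n}\Lambda H^2\le\Gamma:=W^2(\nu_{\hat\pi'},\mu_1)-W^2(\nu_{\hat\pi},\mu_1)+W^2(\nu_{\hat\pi},\mu_1')-W^2(\nu_{\hat\pi'},\mu_1').$$

Let $B$ be the sum of these four squared distances and of $\rho(\hat\pi)+\rho(\hat\pi')$. Lemma 4.4 gives $\Gamma\le2C_0H\sqrt B$. Combining the two inequalities,
$$\Gamma\le\frac{4C_0^2\Lambda}{\varepsilon n}B=\varepsilon B.$$

Let $a$ and $\hat a$ be the expected population cost and the expected empirical cost of $\nu_{\hat\pi}$, and let $\bar\rho=\mathbb E\rho(\hat\pi)$. By symmetry, $\mathbb E\Gamma=2(a-\hat a)$ and $\mathbb EB=2(a+\hat a+\bar\rho)$. Since $\Psi\ge0$, every plan $\pi^*$ that depends only on $\mu_0$ and $P$ satisfies
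$$(1-\varepsilon)a\le(1+\varepsilon)(\hat a+\varepsilon\bar\rho)\le(1+\varepsilon)\,\mathbb E\,\Phi(\pi^*).\tag{2}$$

*A good plan.* Let $\nu^*$ be a barycenter of $P$ in $\mathbb B$, and let $(Y,X)$ be an optimal coupling of $\alpha$ and $\nu^*$. Let $i$ be the least index with $|X-Y|\le r_i$, and let $v$ be a leaf within $2^{-L}$ of $(X-Y)/r_i$. Take $\pi^*$ to be the law of $(Y,i,v)$. Then
$$\rho(\pi^*)\le4W^2(\alpha,\nu^*)+r_0^2\le8W^2(\mu_0,\nu^*)+9\Delta^{-2},\qquad W^2(\nu_{\pi^*},\nu^*)\le\varepsilon^2\rho(\pi^*).$$

By the triangle inequality,
$$\mathrm{COST}_P(\nu_{\pi^*})\le(1+\varepsilon)\mathrm{OPT}(P)+(1+1/\varepsilon)\,\varepsilon^2\rho(\pi^*).$$
Together with Claim 4.3, this gives $\mathbb E\,\Phi(\pi^*)\le(1+\varepsilon)\mathrm{OPT}(P)+O(\varepsilon)\rho(\pi^*)$. Substitute this in (2) and average over $\mu_0$, using $\mathbb E\,W^2(\mu_0,\nu^*)=\mathrm{OPT}(P)$. ∎

## 5 Comb Networks

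In this section we build the measures used in all three lower bounds. We work in $\mathbb R^3$. This suffices for every $d\ge3$, since projecting an output onto $\mathbb R^3$ does not increase its cost.

### 5.1 The Construction

**Definition 5.1** (comb network)**.** Let $S_1,\dots,S_m\subseteq[N]$, and let $\ell\ge48(m+N)$ be an integer. For each $t\in S_p$, let $\ell_{t,p}\in[\frac78\ell,\frac98\ell]$ be an even integer. The network $G$ consists of the following paths in the lattice $\mathbb Z^3$.

- *Rail* $t\in[N]$ runs straight from *terminal* $t$, located at $(0,t,0)$, to $(2m,t,0)$.
- *Bar* $p\in[m]$ runs straight from $(2p+1,1,1)$ to $(2p+1,N,1)$.
- For $t\in S_p$, and with $b=\ell_{t,p}/2-p$, *tooth* $(t,p)$ follows
$$(2p,t,0)\to(2p,t,b)\to(2p+1,t,b)\to(2p+1,t,1).$$

Bar $p$ together with its teeth is *comb* $p$. We only use connected networks.

The graph $G$ has maximum degree at most $3$ and at most $2mN\ell$ edges. Tooth $(t,p)$ has length $\ell_{t,p}-2p$. So the path between terminals $s,t\in S_p$ through comb $p$ has length
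$$D_p(s,t)=\ell_{s,p}+\ell_{t,p}+|s-t|.$$

Dilate $G$ by the factor $M=\ell^3$. We call the images of its vertices *nodes*, and the images of its edges *segments*. Let $\Omega$ be the set of integer points on the segments. Join consecutive points on each segment by *unit edges*, and let $D$ be the resulting graph distance on $\Omega$. We identify each terminal with its image.

**Definition 5.2** (terminal measures)**.** Let $K=2|\Omega|+1$ and $u=M/K$. For a terminal $t$, define
$$\mu_t=\frac1K\Big(\delta_t+2\sum_{z\in\Omega}\delta_z\Big).$$

### 5.2 Properties of Comb Networks

Two segments without a common node are at distance at least $M$, and $M^2$ exceeds the $D$-diameter of $\Omega$. On a union of segments with a common node, $D$ equals the $\ell_1$ distance. Since $|x|^2\ge\|x\|_1$ for integer vectors, all $z,z'\in\Omega$ satisfy
$$|z-z'|^2\ge D(z,z'),\quad\text{with equality only if }\|z-z'\|_\infty\le1.\tag{3}$$

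**Lemma 5.3** (distances)**.** *For all terminals, $W^2(\mu_s,\mu_t)=D(s,t)/K$. In any optimal coupling $(Y,Y')$, almost surely either $Y=Y'$, or $\|Y-Y'\|_\infty=1$ and both points lie on one shortest path from $s$ to $t$.*

*Proof.* Shifting mass $1/K$ along each unit edge of a shortest path costs $D(s,t)/K$. Conversely, (3) shows that every coupling satisfies
$$\mathbb E|Y-Y'|^2\ge\mathbb E\,D(Y,Y')\ge\mathbb E\,[D(Y,t)-D(Y',t)]=D(s,t)/K.$$
For an optimal coupling, both inequalities are tight almost surely. By (3), this gives $\|Y-Y'\|_\infty\le1$. Moreover, the off-diagonal part of the coupling is a flow from $s$ to $t$ in which each move decreases $D(\cdot,t)$ by exactly its $D$-length. Such a flow is acyclic, so it decomposes into routes from $s$ to $t$, each of total $D$-length $D(s,t)$. ∎

The next lemma bounds $\mathrm{OPT}$ from above.

**Lemma 5.4** (coupling through a comb)**.** *For every $p$, the measures $(\mu_t)_{t\in S_p}$ have a joint coupling with $\mathbb E|Y_s-Y_t|^2=uD_p(s,t)$ for all $s\ne t$. Hence a population with weights $w_t$ on these measures satisfies*
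$$\mathrm{OPT}\le u\sum_{s<t}w_sw_tD_p(s,t)\le u\Big(\max_t\ell_{t,p}+N\Big).$$

*Proof.* Let $T$ be the tree in $\Omega$ formed by comb $p$ and the parts of the rails that join it to its terminals. Define the coupling as follows.

- For each unit edge of $T$, with probability $1/K$, let every $Y_t$ be the endpoint that is nearer to $t$ in $T$.
- For each $z\in\Omega$, with probability $\big(2-(\deg_Tz-1)_+\big)/K\ge0$, let all the $Y_t$ equal $z$.

A point $z\in T$ is the endpoint nearer to $t$ of exactly $\deg_Tz-1+\mathbf 1[z=t]$ edges of $T$. So $Y_t\sim\mu_t$. The points $Y_s$ and $Y_t$ differ, by a unit vector, exactly on the $MD_p(s,t)$ edges of the path in $T$ between $s$ and $t$. The bound on $\mathrm{OPT}$ follows from Fact 2.1. ∎

We now bound the cost of an arbitrary measure from below. Let $U$ be a set of $k$ terminals. Call $a\in\mathbb R^U$ *balanced* if
$$\Big|\sum_{t\in A}a_t\Big|\le\frac{|A|\,(k-|A|)}k\quad\text{for every }A\subseteq U.$$
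If $a$ is obtained from a vector $b$ by subtracting its mean, then for $\emptyset\ne A\subsetneq U$,
$$\sum_{t\in A}a_t=\frac{|A|(k-|A|)}k\big(\mathrm{avg}_A\,b-\mathrm{avg}_{U\setminus A}\,b\big).\tag{4}$$
In particular, centered indicator vectors are balanced.

**Lemma 5.5** (dual certificate)**.** *Let $(f_t)_{t\in U}$ be functions on the vertices of $G$, with $|f_t|\le3\ell$ and $\sum_tf_t\equiv0$. Suppose that along every edge of $G$ the vector of their increments is balanced. Then every measure $\nu$ satisfies*
$$\frac1k\sum_{t\in U}W^2(\nu,\mu_t)\ge-\frac uk\sum_{t\in U}f_t(t).$$

*Proof.* Put $g_t(Mx)=Mf_t(x)$ at the nodes, and extend $g_t$ linearly along the segments. The increments along unit edges are then balanced. We claim that for all $(y_t)\in\Omega^U$,
$$\frac1k\sum_{s<t}|y_s-y_t|^2\ge-\sum_tg_t(y_t).\tag{5}$$

If two of the points are at distance at least $M$, the left side is at least $M^2/k\ge3kM\ell$, and (5) holds.

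Otherwise, choose a segment containing each $y_t$. These segments intersect pairwise. The lattice has no triangles, so they all share a node $o$ and form a star. For a unit edge $e$ of the star, let $A_e$ be the set of $t$ for which $e$ separates $y_t$ from $o$. By (3), the left side of (5) is at least $\sum_e|A_e|(k-|A_e|)/k$. Since $\sum_tg_t(o)=0$, we also have $\sum_tg_t(y_t)=\sum_e\sum_{t\in A_e}a_{e,t}$, where $a_{e,t}$ is the outward increment of $g_t$ on $e$. Balancedness now gives (5).

Finally, glue the $\mu_t$ to $\nu$. By (1) and (5),
$$\sum_tW^2(\nu,\mu_t)\ge-\sum_t\int g_t\,d\mu_t=-u\sum_tf_t(t),$$
where the common background cancels because $\sum_tg_t\equiv0$. ∎

**Claim 5.6** (size)**.** *We have $K\le\ell^6$. A population of terminal measures with all weights at most $1/2$ becomes $2\ell^5$-bounded after scaling space by $\ell^{-4}$.*

*Proof.* The edge count gives $K\le\ell^6$, and $\Omega$ lies in the ball of radius $\ell^4$. Distinct terminals are at distance at least $\ell$ in $G$. So Fact 2.2 and Lemma 5.3 give $\mathrm{OPT}\ge u\ell/4\ge1/(4\ell^2)$ before scaling. ∎

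## 6 Lower Bounds

### 6.1 The Factor Two

In this section the population is supported on the terminals of a hidden comb. After $n$ samples, the fresh terminals still look uniform, and no single comb serves many of them.

*Proof of Theorem 1.4.* The upper bound is Proposition 3.2. For the lower bound, let $q=\lceil12/\eta\rceil$ and $h=qn$. Index the $N=hq$ terminals by $[h]\times[q]$. For each $\theta\in[q]^h$, take a comb on
$$S_\theta=\{(j,\theta_j):j\in[h]\}.$$
Let all lengths equal $\ell=48q(m+N)$, where $m=q^h$. Let $P_\theta$ be uniform on $\{\mu_t:t\in S_\theta\}$. By Lemma 5.4,
$$\mathrm{OPT}(P_\theta)\le u\ell\,(1+1/q).$$

Draw $\theta$ uniformly, and condition on the sample and on the output $\hat\nu$. Let $U$ be the set of terminals whose first coordinate does not occur in the sample, and let $k=|U|\ge q$. The unseen coordinates of $\theta$ are still uniform. So the conditional expectation of $\mathrm{COST}_{P_\theta}(\hat\nu)$ is at least
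$$\Big(1-\frac1q\Big)\cdot\frac1k\sum_{t\in U}W^2(\hat\nu,\mu_t).$$

Let $\kappa=1-2/q$ and $\ell_0=\ell-2m\ge(1-1/q)\ell$. For $t\in U$, define $\psi_t$ to be

- $0$ on rail $t$,
- $\kappa\ell_0$ on the bars of the combs that contain $t$,
- $2\kappa\ell_0$ on all other rails and bars,

and linear on each tooth. Put $f_t=\psi_t-\frac1k\sum_{s\in U}\psi_s$.

On rails and bars all increments vanish. On a tooth, the increments of the $\psi_t$ have magnitude at most $\kappa$. They vanish except for the $k/q$ terminals of $U$ that belong to its comb. In (4), the average over the larger of $A$ and $U\setminus A$ therefore has magnitude at most $2\kappa/q$, and the other average has magnitude at most $\kappa$. Since $\kappa(1+2/q)\le1$, the increments of the $f_t$ are balanced.

We have $-f_t(t)=2\kappa\ell_0(1-1/k)$. By Lemma 5.5, the expected cost is at least $2u\ell(1-5/q)$. Hence for some $\theta$ the ratio is at least $2-12/q\ge2-\eta$. By Claim 5.6, we may take $\log\Delta=O(\log\ell)=O(nq\log q)$. ∎

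### 6.2 The Optimal Rate

Here we make exponentially many combs exactly optimal for the uniform population, and then break the tie by slightly tilting the weights.

*Proof of the lower bound in Theorem 1.6.* Let $h\ge2$, $N=2h$, $m=2^h$, $\ell=48(m+N)$ and $\xi=\ell/8$. Choose $h$ as large as possible subject to $2\ell^5\le\Delta$, so that $h=\Theta(\log\Delta)$.

For $\tau\in\{\pm1\}^h$, define $\chi=\chi^\tau\in\{\pm1\}^N$ by $\chi_{2j}=\tau_j$ and $\chi_{2j-1}=-\tau_j$. Comb $\tau$ contains all terminals, with lengths $\ell_{t,\tau}=\ell-\xi\chi_t$. Let $P_0$ be uniform on the terminal measures, and let $P_\tau$ have weights
$$w_t=\frac{1+\gamma\chi_t}N,\qquad\text{where }\gamma=\frac1{1280}\min\Big\{1,\sqrt{h/n}\Big\}.$$
By Claim 5.6, these populations are $\Delta$-bounded after scaling. Put
$$c_0=\Big(1-\frac1N\Big)\ell+\frac1{N^2}\sum_{s<t}|s-t|.$$

*Step 1: every $\nu$ has $\mathrm{COST}_{P_0}(\nu)\ge uc_0$.* Let
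$$\alpha_t(s)=\mathbf 1[t=s]-\frac1N,\qquad\beta_t(y)=\frac12\Big(|y-t|-\frac1N\sum_{r=1}^N|y-r|\Big).$$
Define $f_t$ as follows, and extend it linearly on each tooth.

- At the point $(x,s,0)$ of rail $s$, let $f_t=\beta_t(s)+(x-\ell)\alpha_t(s)$.
- At the point of bar $\tau$ with second coordinate $y$, let $f_t=\beta_t(y)-(1-\frac1N)\xi\chi_t$.

These functions sum to zero and are bounded by $3\ell$. Their increments are $\alpha_t(s)$ on rail $s$, and $\mathbf 1[t\le y]-y/N$ on the bar edge from $y$ to $y+1$. Both vectors are centered indicators, hence balanced.

Now consider the tooth from rail $s$ to comb $\tau$, and let $p$ be the index of this comb. Its increments are $\alpha_t(s)+e_t$, where
$$e_t=\frac{\xi\big(\chi_s\alpha_t(s)-(1-\frac1N)\chi_t\big)}{\ell-\xi\chi_s-2p}.$$
We have $e_s=0$, $\sum_te_t=0$ and $|e_t|\le1/4$. To check balancedness for a set $A$, we may pass to the complement and assume $s\notin A$. With $a=|A|$,
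$$\Big|\sum_{t\in A}\big(\alpha_t(s)+e_t\big)\Big|\le\frac aN+\frac{\min\{a,N-1-a\}}4\le\frac aN+\frac{a(N-1-a)}N=\frac{a(N-a)}N.$$
Since $-\frac1N\sum_tf_t(t)=c_0$, Lemma 5.5 completes this step.

*Step 2: $\mathrm{OPT}(P_\tau)\le u(c_0-\gamma\ell/32)$.* Apply Lemma 5.4 to comb $\tau$:
$$\frac{\mathrm{OPT}(P_\tau)}u\le\sum_tw_t(1-w_t)(\ell-\xi\chi_t)+\sum_{s<t}w_sw_t|s-t|\le c_0-\Big(1-\frac2N\Big)\gamma\xi+\frac32\gamma N.$$
Now use $N\ge4$ and $\xi\ge6N$.

*Step 3: the estimator gains little from the tilt.* This is Assouad's argument. Any two terminal measures satisfy $W^2\le3u\ell$. If $W(\hat\nu,\mu_1)>2\sqrt{3u\ell}$, then replacing $\hat\nu$ by the terminal measure $\mu_1$ decreases its distance to every $\mu_t$. So we may assume that $W^2(\hat\nu,\mu_t)\le27u\ell$ for all $t$. With $Z_j=W^2(\hat\nu,\mu_{2j})-W^2(\hat\nu,\mu_{2j-1})$, we have
$$\mathrm{COST}_{P_\tau}(\hat\nu)=\mathrm{COST}_{P_0}(\hat\nu)+\frac\gamma N\sum_{j=1}^h\tau_jZ_j.$$

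Draw $\tau$ uniformly. Two populations that differ only in $\tau_j$ have KL divergence $\frac\gamma h\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2/h$. By Pinsker's inequality, the laws of their samples are within total variation $\gamma\sqrt{2n/h}$. Thus $|\mathbb E\,\tau_jZ_j|\le27u\ell\gamma\sqrt{2n/h}$. By Step 1,
$$\mathbb E\,\mathrm{COST}_{P_\tau}(\hat\nu)\ge uc_0-20u\ell\gamma^2\sqrt{n/h}\ge u\,(c_0-\gamma\ell/64).$$

By Step 2, some $\tau$ has expected excess cost at least $\gamma u\ell/64$. Since $\mathrm{OPT}(P_\tau)\le2u\ell$, the ratio is at least $1+\gamma/128$. ∎

### 6.3 The Empirical Barycenter

In this section one comb serves the whole population. Every possible sample also has a slightly shorter comb of its own, which is far from all the other terminals.

*Proof of Theorem 1.5.* The upper bound is Proposition 3.3, and the case $n=1$ follows from Theorem 1.4. Let $n\ge2$ and $N>n$. Take a comb with lengths $\ell$ for every $n$-subset of $[N]$, and one more comb on all of $[N]$ with lengths $\ell+2$. Below, $o(1)$ refers to even $\ell\to\infty$, with $n$ and $N$ fixed. Let $P$ be uniform on the terminal measures. By Lemma 5.4, $\mathrm{OPT}(P)\le u\ell(1+o(1))$.

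A simple path between terminals that uses two combs has length at least $4(\ell-2m)$. So the shortest paths between terminals $s$ and $t$ are exactly those through a single $n$-subset comb containing both.

With probability at least $1-n^2/N$, the sample consists of $n$ distinct terminals. Assume this, and let $S=S_p$ be their set. Let $\hat\nu$ be any empirical barycenter, and glue the sample to it, obtaining $(Y_t)_{t\in S}$. By Fact 2.1, $\hat\nu$ is the law of their mean $\bar Y$.

The coupling of Lemma 5.4 through comb $p$ is optimal for every pair at once. So Fact 2.1 implies that every pair $(Y_s,Y_t)$ is optimal as well. With $V=\frac1n\sum_t|Y_t-\bar Y|^2$, this gives
$$\mathbb EV=\Big(1-\frac1n\Big)u\ell\,(1+o(1)).\tag{6}$$

*Step 1: the structure of the coupling.* Call a unit edge *plain* if both its endpoints are at distance at least $2$ from every node. Suppose that two of the $Y_t$ are the endpoints of a plain edge on a tooth $(s,p')$. By Lemma 5.3, every $Y_t$ is then one of these two endpoints. Moreover, whenever $Y_t\ne Y_{t'}$, the edge lies on a shortest path between $t$ and $t'$. Hence $s\in\{t,t'\}\subseteq S_{p'}$ and $|S_{p'}|=n$. Every element of $S$ belongs to such a pair. Therefore $p'=p$, and all $Y_t$ with $t\ne s$ coincide.

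Now fix $s\in S$ and a plain edge $zz'$ of tooth $(s,p)$, where $z$ comes first along the tooth from the rail. Remove this edge, together with one plain edge from each other tooth on rail $s$. This cuts off a set $Q\subset\Omega$ whose only terminal is $s$. For $t\in S\setminus\{s\}$,
$$\Pr[Y_s\in Q,\ Y_t\notin Q]\ge\mu_s(Q)-\mu_t(Q)=1/K.$$
In this event $\|Y_s-Y_t\|_\infty=1$, so the two points are the endpoints of a removed edge. By the previous paragraph, $Y_s=z$ and all the other points equal $z'$.

Call an outcome of this form, for any $s$ and any such edge, *regular*. Regular outcomes have $V=(n-1)/n^2$. The teeth of comb $p$ contain at least $n(\ell-2m)(M-4)$ plain edges, so
$$\mathbb E\big[V\,\mathbf 1_{\text{regular}}\big]\ge\Big(1-\frac1n\Big)u\ell\,(1-o(1)).\tag{7}$$

*Step 2: the distance to a fresh terminal.* Fix $r\notin S$, and let $\ell_0=\ell-2m$. Define $f$ on $G$ to be

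- $0$ on rail $r$,
- $\ell_0$ on the bars of the combs that contain $r$,
- $2\ell_0+(1-\frac2n)(\ell-2p)$ on bar $p$,
- $2\ell_0$ on all other rails and bars,

and linear on each tooth. Let $g(Mx)=Mf(x)$, extended linearly to $\Omega$. Then $g$ is $1$-Lipschitz for $D$, and it has slope $1-2/n$ on the teeth of comb $p$. By (3),
$$|z-w|^2+g(w)\ge g(z)\quad\text{for all }z,w\in\Omega.\tag{8}$$

Let $\Sigma=g^c(\bar Y)-\frac1n\sum_tg(Y_t)$. Since $|\bar Y-w|^2=\frac1n\sum_t|Y_t-w|^2-V$, inequality (8) shows that $\Sigma\ge-V$ always.

In a regular outcome, $\bar Y=z'+(z-z')/n$ lies on a unit lattice edge. In the coordinate along this edge, an integer point $w$ lies at or beyond one of its endpoints $z''$. For that endpoint, $|\bar Y-w|^2\ge|\bar Y-z''|^2+|z''-w|^2$. By (8),
$$g^c(\bar Y)\ge\min\Big\{g(z)+\Big(1-\frac1n\Big)^2,\ g(z')+\frac1{n^2}\Big\}=g(z')+\frac1{n^2}.$$
Also $\frac1n\sum_tg(Y_t)=g(z')-\frac1n(1-\frac2n)$. Hence $\Sigma\ge(n-1)/n^2=V$ in every regular outcome.

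By (6) and (7),
$$\mathbb E\Sigma\ge2\,\mathbb E[V\mathbf 1_{\text{regular}}]-\mathbb EV\ge\Big(1-\frac1n\Big)u\ell\,(1-o(1)).$$
Each $t\in S$ satisfies $\int g\,d\mu_t-\int g\,d\mu_r=2u\ell_0$. So Fact 2.3 gives
$$W^2(\hat\nu,\mu_r)\ge\mathbb E\Sigma+2u\ell_0\ge\Big(3-\frac1n-o(1)\Big)u\ell.$$

The ratio is therefore at least $(1-n^2/N)(1-n/N)(3-1/n-o(1))$. Let $\ell\to\infty$, and then $N\to\infty$. ∎

### 6.4 Remarks

Our construction uses the third dimension to let wires pass each other, and we do not know whether the lower bounds hold for $d=2$. Andoni, Naor and Neiman [ANN18] show that every finite metric is realized by $W^2$ over $\mathbb R^3$, up to scaling and distortion arbitrarily close to $1$. As far as we know, the planar analogue is open. The following proposition shows that a planar estimator with worst-case ratio below $2$ would refute it.

**Proposition 6.1.** *Suppose that every finite metric is realized by $W^2$ over $\mathbb R^2$, up to scaling and distortion arbitrarily close to $1$. Then every $n$-sample estimator in the plane has worst-case ratio at least $2$.*

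*Proof.* Let $q$ be a large prime, and give $\mathbb F_q^{2n+2}$ a symplectic form. Consider the incidence graph between vectors and maximal isotropic subspaces. Realize its metric with $\mathrm{dist}\le W^2\le(1+1/q)\,\mathrm{dist}$. Let the population be uniform on the vectors of a uniformly random maximal isotropic subspace. Then $\mathrm{OPT}\le1+1/q$.

Condition on the sample, and let $U$ be its span. The hidden subspace is uniform among those containing $U$. So the image of a fresh vector in $U^\perp/U$ is zero with probability at most $1/q$, and is otherwise a uniform nonzero vector. Two independent draws from this conditional law are thus non-orthogonal with probability at least $1-3/q$. Non-orthogonal vectors are at graph distance at least $4$. By Fact 2.2, every output has conditional expected cost at least $2(1-3/q)$. Let $q\to\infty$. ∎

## 7 Conclusion

From dimension three on, the variance alone does not control how many measures are needed to estimate a Wasserstein barycenter. Without further information, a single sample is a minimax estimator and the empirical barycenter is not. Given a bound $\Delta$ on the radius in units of the standard deviation, the sample complexity in fixed dimension is $\Theta(\varepsilon^{-2}\log\Delta)$. The main remaining question is whether the dependence on $\Delta$ can be removed in the plane.

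## A Missing Proofs

### A.1 Proving Lemma 4.4

Let $\pi^\tau=(1-\tau)\pi+\tau\pi'$ and $F(\tau)=W^2(\nu_{\pi^\tau},\mu)$. The function $F$ is convex and continuous on $[0,1]$. We show that at each $\tau\in(0,1)$ it has a subgradient of magnitude
$$O\bigg(\frac{H(\pi,\pi')}{\sqrt{\min\{\tau,1-\tau\}}}\,\sqrt{F(\tau)+\rho(\pi^\tau)}\bigg).\tag{9}$$
The lemma then follows by integration, since $F(\tau)+\rho(\pi^\tau)$ is at most the sum of its values at $0$ and $1$.

Fix $\tau$. All expectations below are under $\pi^\tau$. A cell of $\pi^\tau$-mass zero has mass zero under both $\pi$ and $\pi'$, and we omit such cells.

**The potential.** Let $g$ attain equality in Fact 2.3 for $\nu_{\pi^\tau}$ and $\mu$, and put $\phi=g^c$. Let $\zeta(x)$ be the distance from $x$ to the nearest point that attains the minimum defining $g^c(x)$. We regard $\phi$ and $\zeta$ as functions of a triple through its location $y+r_iv$. By Fact 2.3, $\int\phi\,d(\pi'-\pi)$ is a subgradient of $F$ at $\tau$, and
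$$\mathbb E\,\zeta^2\le F(\tau).$$

Using the nearest minimizer for $x$ as a candidate for $x'$ gives $\phi(x')-\phi(x)\le|x-x'|^2+2|x-x'|\zeta(x)$. Hence
$$|\phi(x)-\phi(x')|\le|x-x'|\,\big(|x-x'|+2\zeta(x)+2\zeta(x')\big).\tag{10}$$

**Telescoping.** Give each cell $c$ a parent $c^+$. For a fine cell at depth $k\ge1$, it is the fine cell of the parent node. For the depth-zero fine cell of $(y,i)$, and for the coarse cell of $(y,i)$, it is the set of triples over $y$ with scale at most $i$. Let
$$\delta_c=\mathbb E[\phi\mid c]-\mathbb E[\phi\mid c^+].$$

For any triple of positive mass, the sum of $\delta_c$ over the cells containing it telescopes to $\phi-\mathbb E[\phi\mid y]$. Both plans have the same $y$-marginal, so
$$\int\phi\,d(\pi'-\pi)=\sum_c\big(\pi'(c)-\pi(c)\big)\delta_c.$$
We have $\pi^\tau(c)\ge\min\{\tau,1-\tau\}\,(\pi(c)+\pi'(c))$. By the Cauchy–Schwarz inequality, (9) therefore follows from
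$$\sum_c\frac{\pi^\tau(c)\,\delta_c^2}{w_c}=O\big(\rho(\pi^\tau)+\mathbb E\,\zeta^2\big).\tag{11}$$
It remains to prove (11).

**Fine cells at depth $k\ge1$.** The locations in a parent $c^+$ of scale $i$ have diameter at most $2^{3-k}r_i$. Applying (10) to two independent triples in $c^+$, the sum over its children satisfies
$$\sum_c\pi^\tau(c)\,\delta_c^2\le\pi^\tau(c^+)\,\mathrm{Var}(\phi\mid c^+)\le O(4^{-k}r_i^2)\,\pi^\tau(c^+)\big(r_i^2+\mathbb E[\zeta^2\mid c^+]\big).$$
Divide by $w_c=2^{-k}r_i^2$ and sum over the parents, which partition the triples. Depth $k$ contributes $O(2^{-k})\big(\rho(\pi^\tau)+\mathbb E\zeta^2\big)$ to (11), and this is summable over $k$.

**The remaining cells.** Fix $y$. Let $a_i$ be the mass of the triples over $y$ with scale $i$, and let $A_i=a_0+\dots+a_i$, with $A_{-1}=0$. Write $\mathbb E_i$ and $\mathbb E_{<i}$ for expectations conditioned on $y$ and on the scale being equal to $i$, or less than $i$.

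The depth-zero cell of scale $0$ has $\delta_c=0$. For $i\ge1$, the depth-zero fine cell and the coarse cell of $(y,i)$ partition their common parent, and all their locations are within $2r_i$ of each other. If one of them has mass zero, they contribute nothing. Otherwise, by (10), together they contribute
$$\frac{a_iA_{i-1}}{A_i}\cdot\frac{(\mathbb E_i\phi-\mathbb E_{<i}\phi)^2}{r_i^2}\le48\Big(a_ir_i^2+a_i\,\mathbb E_i\zeta^2+\frac{a_iA_{i-1}}{A_i}\big(\mathbb E_{<i}\zeta\big)^2\Big).$$
Summed over $y$ and $i$, the first two terms in the parentheses give at most $\rho(\pi^\tau)+\mathbb E\zeta^2$.

For the third term, let $f$ be the step function equal to $\mathbb E_i\zeta$ on $(A_{i-1},A_i]$. Then
$$\frac{a_iA_{i-1}}{A_i}\big(\mathbb E_{<i}\zeta\big)^2=\Big(\frac1{A_{i-1}}-\frac1{A_i}\Big)\Big(\int_0^{A_{i-1}}f\Big)^2\le\int_{A_{i-1}}^{A_i}\Big(\frac1t\int_0^tf\Big)^2dt.$$
By Fact 2.4, the sum over $i$ is at most $4\int f^2\le4\sum_ia_i\,\mathbb E_i\zeta^2$. Summing over $y$ gives at most $4\,\mathbb E\zeta^2$. This proves (11), and hence the lemma. ∎
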